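# MULTIPLE HYPOTHESIS TESTING WITH BOUNDED QUANTUM MEMORY

Claude

*Autonomous unpublished manuscript*

> Yakowitz showed that a randomized automaton with $M$ states can test $M$ simple hypotheses with arbitrarily small limiting error, provided every two of them have an unbounded likelihood ratio. We ask which problems a memory of fixed size can solve in this sense when it is a noiseless quantum system. The observations remain classical, independent and unlimited in number. For $M$ distinct simple hypotheses, dimension $M$ is necessary and always sufficient. Our other main results concern finite sample spaces. For disjoint compact semialgebraic hypotheses, some fixed dimension suffices if and only if no two of them are Zariski dense in a common irreducible variety. In every other case the least error in dimension $d$ is $\exp(-\Theta(d^2))$. The dimension needed to test $Q(P)=0$ against $|Q(P)|\ge\tau$, for an irreducible polynomial $Q$ that changes sign and for small $\tau>0$, is polynomially equivalent to the border determinantal complexity of $Q$. For two disjoint compact convex hypotheses we find the coefficient of $d^2$ exactly.

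*Key words and phrases.* Multiple hypothesis testing, quantum finite automata, composite hypotheses, Zariski density, determinantal complexity.

**1. Introduction and preliminaries.** Following Hellman and Cover [8] and Yakowitz [19], we study what a machine with a fixed memory can infer from a long sequence of independent observations. Let $\mathscr P_1,\dots,\mathscr P_M$, $M\ge2$, be disjoint nonempty sets of probabilities on a measurable space $(\mathscr X,\mathscr A)$. These are the hypotheses.

A *state* of dimension $d$ is a positive semidefinite complex $d\times d$ matrix of trace one. A *channel* is a map $\rho\mapsto\sum A_\nu\rho A_\nu^*$ with $\sum A_\nu^*A_\nu=I$. A *quantum finite automaton* (QFA) consists of an initial state $\rho_0$, channels $\Phi_x$ depending measurably on $x\in\mathscr X$, and positive semidefinite matrices $E_1,\dots,E_M$ with sum $I$. On observing $x$ it applies $\Phi_x$. If it is read while in state $\rho$, it announces $j$ with probability $\operatorname{tr}E_j\rho$. A randomized classical automaton with $d$ states is the case in which all states are diagonal.

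If the observations are i.i.d. with law $P$, the expected state at time $n$ is $\Phi_P^n\rho_0$, where $\Phi_P=\int\Phi_x\,dP(x)$. The powers of $\Phi_P$ are bounded, so the limits
$$u_P(j)=\lim_{n\to\infty}\frac1n\sum_{t=1}^n\operatorname{tr}E_j\Phi_P^t\rho_0$$
exist.

DEFINITION. The *probability of error* of a QFA is
$$\sup\{1-u_P(j):1\le j\le M,\ P\in\mathscr P_j\}.$$
Its infimum over QFA's of dimension at most $d$ is $\operatorname{err}(d)$. The problem is *boundedly solvable* if $\operatorname{err}(d)=0$ for some $d$. The least such $d$ is denoted by $d^*$.

For classical automata and simple hypotheses, bounded solvability is understood. Let $\gamma$ be the essential supremum of the likelihood ratio of two hypotheses divided by its essential infimum. By [8], an automaton with $d$ states errs with probability at least $(1+\gamma^{(d-1)/2})^{-1}$. By [19], if $\gamma=\infty$ for every pair, then $M$ states suffice. In particular, no problem about strictly positive laws on a finite set is boundedly solvable classically.

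We shall see in Section 2 that a quantum memory needs no condition on likelihood ratios: $d^*=M$ for any $M$ distinct simple hypotheses. The memory can be exactly as large as the answer, and the rate of convergence is explicit.

Sections 3 to 6 treat composite hypotheses on a finite sample space. The main result is Theorem 2, which concerns compact hypotheses defined by polynomial equations and inequalities. It shows that the only obstruction to bounded solvability is algebraic: two hypotheses may be Zariski dense in the same irreducible variety. When this happens, $\operatorname{err}(d)=\exp(-\Theta(d^2))$, and no intermediate behavior occurs. Thus a memory of fixed size can test independence, against alternatives bounded away from it, to any accuracy. It cannot do the same for two intervals of Bernoulli parameters.

Section 5 asks how large $d^*$ is. For a hypothesis given by one irreducible equation that changes sign on the simplex, $d^*$ is polynomially equivalent to the border determinantal complexity of the equation. The Mulmuley–Sohoni conjecture on the permanent is therefore equivalent to a memory lower bound for an explicit testing problem. Section 6 gives the exact exponent for two compact convex hypotheses, and Section 7 treats hypotheses that change with time.

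As in the classical theory, transition rules may be specified with arbitrary precision, and the memory is free of noise. Outside Sections 2 and 7 we claim no bound on the number of observations. Reading a QFA generally disturbs it, so $u_P$ describes a single reading at a late time. The sequential automata of Section 3 can, however, be checked for termination at every step.

We close this section with the earlier work on which we draw. The classical theory is surveyed in [4], and an adversarial version with convex hypotheses is studied in [13]. Aaronson and Drucker [1] discovered that the Hellman–Cover bound fails for QFA's. With two working and two halting states they distinguish any two given coins with a fixed small advantage, and they reduce the error by adding states. They also proved that the limiting acceptance probability for a coin is a rational function of degree at most $d^2$. Our Lemma 4 is their argument in several variables. Kindler and O'Donnell [9] showed that no single QFA separates a fair coin from all biased ones.

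Small rotations driven by the data appear in [1] and, on a much larger scale, in the oracle sketching of Zhao et al. [20]. The preparation of pure states by dissipation [10] and the description of quantum semigroups by jumps [17] are standard in physics. Lemma 5 adapts the method of Bhattacharjee et al. [5]; earlier results of the same kind are in [7] and [16].

**2. Solvability with one dimension for each hypothesis.** All our automata are built in one way. Take a Hermitian matrix $H$ and finitely many pairs of vectors $(a_\nu,b_\nu)$ with $|b_\nu|=1$, called *jumps*. Put
$$K=H-\frac i2\sum_\nu a_\nu a_\nu^*,\qquad \mathcal L\rho=-i(K\rho-\rho K^*)+\sum_\nu(a_\nu^*\rho a_\nu)\,b_\nu b_\nu^*.\tag{1}$$
Then $e^{t\mathcal L}$ is a channel for $t\ge0$ [11]. Its adjoint preserves order, is a contraction in the operator norm, and has generator
$$\mathcal L^*Y=i(K^*Y-YK)+\sum_\nu(b_\nu^*Yb_\nu)\,a_\nu a_\nu^*.\tag{2}$$
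We let $H=H_x$ depend on the observation, keep the jumps fixed, and take $\Phi_x=e^{\delta\mathcal L_x}$ for a small $\delta>0$. The averages of $H_x,K_x,\mathcal L_x$ under $P$ are written $H_P,K_P,\mathcal L_P$.

ASSUMPTION 1. For $k\ne l$ there are real statistics $g_{kl}=-g_{lk}$ such that

(i) $g_{kl}$ has mean $1$ under every $P\in\mathscr P_k$, and hence mean $-1$ under every $P\in\mathscr P_l$;

(ii) for some $\sigma\ge1$, $\sum_{k\ne l}\operatorname{Var}_Pg_{kl}\le\sigma^2$ for all $P\in\bigcup_j\mathscr P_j$.

Any $M$ distinct simple hypotheses satisfy this. One takes $g_{kl}$ to be an affine function of the indicator of an event on which $P_k$ and $P_l$ differ.

THEOREM 1. *Under Assumption 1, and in particular for any $M$ distinct simple hypotheses, $d^*=M$. More precisely, for $0<\varepsilon\le1/M$ there is a QFA of dimension $M$ with the following property. From any initial state, after $n$ independent observations whose laws lie in $\mathscr P_j$, it announces $j$ except with probability at most*
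$$\varepsilon+2\exp\left(-\frac{\varepsilon^2n}{64M\sigma^2}\right).\tag{3}$$

PROOF. For any QFA of dimension $d$ and any $P_j\in\mathscr P_j$ we have $\sum_ju_{P_j}(j)\le\sum_j\operatorname{tr}E_j=d$. Hence $\operatorname{err}(d)\ge1-d/M$, and $d^*\ge M$.

For the construction put $\eta=(\varepsilon/4M)^{1/2}\le1/(2M)$ and $\delta=\varepsilon/(8\sigma^2)$. Let $G$ be the $M\times M$ matrix with diagonal entries $1$ and all other entries $\eta$. Its eigenvalues lie in $[3/4,3/2]$. With $e_k$ the standard basis, define
$$\psi_k=G^{1/2}e_k,\qquad \phi_k=G^{-1/2}e_k.$$
Then $\psi_k^*\psi_l=G_{kl}$, and the $\phi_k$ form the dual basis. We use the jumps $(\phi_k,\psi_k)$, the outputs $E_k=e_ke_k^*$, and
$$H_x=\frac{i\eta}2\sum_{k\ne l}g_{kl}(x)\,\phi_k\phi_l^*.$$

Fix $P\in\mathscr P_j$. By (i), $\psi_k^*K_P\psi_j=-\frac i2G_{kj}$ for every $k$. Therefore
$$K_P\psi_j=-\tfrac i2\psi_j,\qquad K_P^*\psi_j=\Big(K_P+i\sum_k\phi_k\phi_k^*\Big)\psi_j=-\tfrac i2\psi_j+i\phi_j.$$
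Substitution in (2) gives
$$\mathcal L_P^*(\psi_j\psi_j^*)=(\phi_j-\psi_j)(\phi_j-\psi_j)^*+\eta^2\sum_{k\ne j}\phi_k\phi_k^*.$$
Let $\Pi=I-\psi_j\psi_j^*$. If $v=\sum c_k\psi_k$, then
$$|\Pi v|^2\le\Big|\sum_{k\ne j}c_k\psi_k\Big|^2\le\tfrac32\sum_{k\ne j}|\phi_k^*v|^2.$$
Since $\mathcal L_P^*I=0$, it follows that $\mathcal L_P^*\Pi\le-\frac23\eta^2\Pi$. The semigroup preserves order, so
$$e^{\delta\mathcal L_P^*}\Pi\le e^{-2\eta^2\delta/3}\,\Pi\le(1-\eta^2\delta/2)\,\Pi.\tag{4}$$

Next we account for the fluctuation of the observations. The map $\mathcal B_x=\mathcal L_x^*-\mathcal L_P^*$ sends $Y$ to $i[H_x-H_P,Y]$. It has mean zero, and its norm is at most $\frac43\eta$ times the Frobenius norm of the centered matrix $(g_{kl}(x))$. Two applications of Duhamel's formula give
$$\Big\|e^{\delta\mathcal L_x^*}-e^{\delta\mathcal L_P^*}-\int_0^\delta e^{(\delta-t)\mathcal L_P^*}\mathcal B_xe^{t\mathcal L_P^*}\,dt\Big\|\le\tfrac12\delta^2\|\mathcal B_x\|^2.$$
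The integral has mean zero. Averaging, and using (ii) and (4), we obtain
$$\Phi_P^*\Pi\le(1-\eta^2\delta/2)\,\Pi+\delta^2\eta^2\sigma^2I.$$
This holds for every $P\in\mathscr P_j$. Hence the expected state $\rho_n$ satisfies
$$\operatorname{tr}\Pi\rho_n\le e^{-\eta^2\delta n/2}+2\delta\sigma^2.$$

Finally, $|\psi_j-e_j|\le|(G-I)e_j|\le\eta M^{1/2}$, so that $I-E_j\le2\Pi+2M\eta^2I$. With our choice of $\eta$ and $\delta$ this gives (3). ∎

**3. Sequential analysis by QFA's.** From here through Section 6, $\mathscr X$ is finite. Let $\mathscr S$ be the simplex of probabilities on $\mathscr X$ and let $\mathbb A$ be its affine hull. Polynomials are polynomial functions on $\mathbb A$. Every affine function of $P$ is the mean of a statistic, so any Hermitian matrix with affine entries is available as $H_P$.

A *scheme of size $w$* is a generator (1) on the orthogonal sum of a working space $\mathbb C^w$ and $M$ orthonormal terminal vectors $q_1,\dots,q_M$. We require that $H$ act only on the working space and that the $a_\nu$ lie in it and span it. Each $b_\nu$ is a working vector or a terminal vector. The scheme starts at a working unit vector, possibly chosen at random. A jump can be given a random destination by splitting it into jumps $(p_k^{1/2}a,b_k)$ with $\sum p_k=1$.

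Differentiating $|e^{-itK}\psi|^2$ shows that every working vector $\psi$ satisfies
$$\sum_\nu\int_0^\infty|a_\nu^*e^{-itK}\psi|^2\,dt=|\psi|^2.\tag{5}$$
We may thus define a classical *jump process*. From the unit vector $\psi$, its next jump has type $\nu$ and comes after a delay in $dt$ with probability $|a_\nu^*e^{-itK_P}\psi|^2dt$. This jump leads to $b_\nu$, and the process ends on reaching a terminal vector.

Expand $e^{t\mathcal L_P}$ by Duhamel's formula in powers of the last sum in (1). The expansion shows that $q_j^*(e^{t\mathcal L_P}\rho_0)q_j$ is the probability that the jump process has ended at $q_j$ by time $t$.

LEMMA 1. *Let the hypotheses be compact. Suppose that, for each $j$ and each $P\in\mathscr P_j$, a scheme of size $w$ ends at $q_j$ with probability greater than $1-\varepsilon$. Then $\operatorname{err}(w+M)\le\varepsilon$.*

PROOF. The probability of having ended at $q_j$ by time $t$ is continuous in $P$ and nondecreasing in $t$. By compactness there is one time $T$ at which it exceeds $1-\varepsilon$ throughout $\mathscr P_j$, for all $j$. Take $\delta=T/n$. Since $\Phi_P=e^{\delta\mathcal L_P}+O(\delta^2)$, we have $\Phi_P^n\to e^{T\mathcal L_P}$ uniformly in $P$. By (2), $\mathcal L_x^*(q_jq_j^*)\ge0$, so the weight of $q_j$ cannot decrease at later steps. Choose outputs with $E_j\ge q_jq_j^*$. ∎

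The definition in [19] also asks for a unique invariant law. One obtains it here, at arbitrarily small cost in error, by resetting the QFA with a small probability at each step.

We need two kinds of scheme. The first evaluates polynomials.

A *program* (an algebraic branching program) is a finite acyclic directed graph whose edges carry complex affine functions. Between vertices $s$ and $z$ it computes the polynomial $Q_{sz}$, the sum over all paths from $s$ to $z$ of the product of the labels. It is *layered* if its vertices lie in layers $0,\dots,L$, with $L\ge1$, and every edge goes from one layer to the next. The first layer consists of *sources* and the last of *sinks*.

LEMMA 2. *Assign each sink of a layered program with $w$ vertices to one of the hypotheses. Let $W_j$ be the sum of $|Q_{sz}|^2$ over all sources $s$ and all sinks $z$ assigned to $j$. There are schemes of size $w$ whose probabilities of ending at $q_j$ converge to $W_j/\sum_kW_k$, uniformly on any compact subset of $\mathscr S$ on which $\sum_kW_k>0$.*

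PROOF. Take one basis vector for each vertex. Let $A$ be the matrix whose $(v',v)$ entry is the label of the edge from $v$ to $v'$, and put $H=\eta(A+A^*)$. Give each vertex $v$ a jump with $a=e_v$. From a sink it leads to the assigned terminal vector. From any other vertex it leads to a uniformly chosen source, which is also how the scheme starts. Then $K=H-\frac i2I$, and the successive trials are i.i.d.

A walk from a source to a sink needs at least $L$ steps. Taylor's formula for the unitary group therefore gives
$$e_z^*e^{-itH}e_s=\frac{(-it\eta)^L}{L!}Q_{sz}+O\big((t\eta)^{L+1}\big),$$
uniformly in $t\ge0$ and $P\in\mathscr S$. Multiply the squared modulus by $e^{-t}$ and integrate. A trial from $s$ then ends at $z$ with probability
$$\eta^{2L}\Big\{\tbinom{2L}{L}|Q_{sz}|^2+O(\eta)\Big\}.$$
Average over the sources, normalize over the sinks, and let $\eta\to0$. ∎

The second kind of scheme reaches degree $n(n+1)$ with only $n+1$ working dimensions.

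LEMMA 3. *Let $\ell_1,\dots,\ell_n$ be real affine functions. Let $h_1,\dots,h_n$ be complex affine functions with no zero on a compact set $\mathscr K\subset\mathscr S$, and put*
$$R=\prod_{m=1}^n|\ell_m/h_m|^{2m}.$$
*There are schemes of size $n+1$ whose probabilities of ending at $q_1$ converge to $R/(1+R)$ uniformly on $\mathscr K$. Under every $P\in\mathscr S$, each of them ends at $q_1$ or $q_2$ with probability one.*

PROOF. We use a basis $e_0,\dots,e_n$ and positive parameters $\beta,\theta,\eta$. Put
$$c_k=h_{n+1-k},\qquad \lambda_k=\beta^k\ell_k,\qquad \gamma_k=\theta\eta^{2k}\qquad(1\le k\le n),$$
and $\lambda_0=0$, $\gamma_0=1$. Let
$$H=\sum_{k=0}^n\lambda_ke_ke_k^*+\eta\sum_{k=1}^n\big(c_ke_{k-1}e_k^*+\bar c_ke_ke_{k-1}^*\big).$$
Jump $k$ has $a_k=(2\gamma_k)^{1/2}e_k$. For $1\le k<n$ it leads to $e_{k+1}$, and for $k=n$ it leads to $q_1$. Jump $0$ is called a *failure*. It leads to $q_2$ with a probability $\alpha$ chosen below, and otherwise to $e_1$. The scheme starts at $e_1$.

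Let $p(m,k)$ be the probability that the next jump from $e_m$ has type $k$, where $m\ge1$. For every $P$ we have $p(m,m)>0$. Thus $q_1$ is accessible from each $e_m$, and the process ends with probability one.

Fix $\beta$ and $\theta$. All estimates below are uniform on $\mathscr K$. Write $\psi(t)=e^{-itK}e_m$ and $y_k(t)=\eta^k\psi_k(t)$. With norms in $L^2(0,\infty)$,
$$p(m,0)=2\|y_0\|^2,\qquad p(m,k)=2\theta\|y_k\|^2\quad(k\ge1).$$
In particular $\|y_k\|=O(1)$ as $\eta\to0$.

The function $\chi=(K-\lambda_m)\psi$ equals $e^{-itK}(K-\lambda_m)e_m$, and $|(K-\lambda_m)e_m|=O(\eta)$. By (5), therefore, $\|\eta^k\chi_k\|=O(\eta)$. For $k<n$, with the last term absent when $k=0$,
$$\eta^k\chi_k=(\lambda_k-i\gamma_k-\lambda_m)y_k+c_{k+1}y_{k+1}+\eta^2\bar c_ky_{k-1}.$$
Induction on $k$ gives $y_k=\pi_{mk}y_0+O(\eta)$ in $L^2$, where
$$\pi_{mk}=\frac{(\lambda_m+i)\prod_{1\le l<k}(\lambda_m-\lambda_l)}{c_1\cdots c_k}.$$
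Since $\sum_kp(m,k)=1$, we conclude that for $k\ge1$
$$\lim_{\eta\to0}p(m,k)=\frac{\theta|\pi_{mk}|^2}{1+\theta\sum_{l\ge1}|\pi_{ml}|^2}.$$

Let $s$ be the probability of reaching $q_1$ from $e_1$ before the first failure. The failure probabilities stay bounded away from zero, so $s$ also converges uniformly as $\eta\to0$. Observe that $\pi_{mk}=0$ for $k>m$. In the limiting chain, each jump other than a failure has probability $O(\theta)$ and advances by at most one level. Hence
$$\lim_{\eta\to0}s=\theta^n\Big\{\prod_{m=1}^n|\pi_{mm}|^2+O(\theta)\Big\}.$$

As $\beta\to\infty$, the numerator of $\pi_{mm}$ is $\beta^{m^2}(\ell_m^m+o(1))$. The product of the denominators is $\prod_mh_m^m$. Thus $\prod_m|\pi_{mm}|^2=B(R+o(1))$, where $B=\prod_m\beta^{2m^2}$.

Take $\alpha=\theta^nB$, which is less than one for small $\theta$. The scheme ends at $q_1$ with probability $s/(s+(1-s)\alpha)$. Let $\eta\to0$, then $\theta\to0$, then $\beta\to\infty$. ∎

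**4. The domain of bounded solvability.** The lower bounds in Theorems 2 to 4 start from the following fact.

LEMMA 4. *Given a QFA of dimension $d$ and a nonempty set $T\subset\mathscr S$, there are real polynomials $D,F_1,\dots,F_M$ of degree at most $d^2$ such that $D$ does not vanish identically on $T$ and*
$$F_j(P)=u_P(j)D(P)\qquad(P\in T).$$
*If $T=\mathscr S$, each $F_j$ is a limit of determinants of order $d^2+1$ with affine entries.*

PROOF. Regard $A=(1+s)I-\Phi_P$ as an operator on the real $d^2$-dimensional space of Hermitian matrices. Cesàro convergence implies Abel convergence, so
$$u_P(j)=\lim_{s\downarrow0}\frac{F_j(P,s)}{D(P,s)},\qquad D(P,s)=\det A,\quad F_j(P,s)=s\operatorname{tr}\big[E_j(\operatorname{adj}A)\rho_0\big].$$
Let $r$ be the least exponent for which the coefficient of $s^r$ in $D(P,s)$ does not vanish identically on $T$, and call that coefficient $D(P)$. For $P\in T$ we have $s^{-r}F_j(P,s)\to u_P(j)D(P)$. This limit must be the coefficient of $s^r$ in $F_j(P,s)$, which we take as $F_j(P)$.

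For fixed $s$, the polynomial $s^{-r}F_j(\cdot,s)$ is the determinant of $A$ bordered by one row and one column. For polynomials of bounded degree, pointwise convergence on $\mathscr S$ implies convergence of the coefficients. ∎

A subset of $\mathbb A$ is *algebraic* if it is the zero set of a real polynomial. It is *semialgebraic* if it is a finite union of sets each defined by finitely many polynomial equations and inequalities. A nonempty algebraic set is *irreducible* if it is not the union of two smaller ones. We say that $\mathscr P$ is *Zariski dense in* $W$ if every polynomial that vanishes on $\mathscr P\cap W$ vanishes on $W$.

ASSUMPTION 2. There is no irreducible algebraic set in which two of the hypotheses are both Zariski dense.

THEOREM 2. *Let $\mathscr P_1,\dots,\mathscr P_M$ be disjoint compact semialgebraic sets of probabilities on a finite sample space. The problem is boundedly solvable if and only if Assumption 2 holds. If it fails, there are constants $0<c<C$, depending on the hypotheses, such that*
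$$e^{-Cd^2}\le\operatorname{err}(d)\le e^{-cd^2}\qquad\text{for all large }d.\tag{6}$$

PROOF. *Sufficiency.* We construct algebraic sets $\mathbb A=V_0\supsetneq V_1\supsetneq\dots\supsetneq V_r=\emptyset$ and indices $j(1),\dots,j(r)$ such that
$$\mathscr P_k\cap V_{l-1}\subset V_l\qquad\text{whenever }k\ne j(l).\tag{7}$$
Given $V_{l-1}\ne\emptyset$, let $W$ be one of its irreducible components. By Assumption 2 we can choose $j(l)$ so that no other hypothesis is Zariski dense in $W$. Let $V_l$ be the union of the remaining components and of the Zariski closures of the sets $\mathscr P_k\cap W$, $k\ne j(l)$. Then (7) holds. Also $V_l\ne V_{l-1}$, because $W$ is irreducible. A strictly decreasing sequence of algebraic sets is finite, so the construction terminates.

Choose polynomials $g_l\ge0$ with zero sets $V_l$, taking $g_0=0$ and $g_r=1$. We use the Łojasiewicz inequality [6, Corollary 2.6.7]: if $f$ and $g$ are polynomials and $f=0$ implies $g=0$ on a compact semialgebraic set, then $|g|^\nu\le C|f|$ on that set for some $\nu$ and $C$. In view of (7), we may replace $g_1,g_2,\dots$ in turn by high powers of themselves and so arrange that
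$$g_l\le C_0\,g_{l-1}\quad\text{on }\mathscr P_k\qquad\text{whenever }k\ne j(l).$$

For $t>0$ put $Q_l=t^lg_l$. On $\mathscr P_k$,
$$\sum_{l:\,j(l)\ne k}Q_l^2\le C_0^2t^2\sum_{l=1}^rQ_l^2,$$
and the sum on the right is positive. There is a layered program with one source that computes $Q_1,\dots,Q_r$ at $r$ sinks: use one path for each monomial, padded to a common length. Its number $w$ of vertices does not depend on $t$. Assign sink $l$ to hypothesis $j(l)$. Lemmas 1 and 2 give $\operatorname{err}(w+M)\le C_0^2t^2$, and $t$ is arbitrary.

*The lower bound in* (6). Suppose $\mathscr P_j$ and $\mathscr P_k$, $j\ne k$, are both Zariski dense in an irreducible set $W$. Put $A=\mathscr P_j\cap W$ and $B=\mathscr P_k\cap W$. Since these are disjoint, $m=\dim W\ge1$.

A semialgebraic set has the same dimension as its Zariski closure, and the singular points of $W$ form a set of smaller dimension [6, Sections 2.8 and 3.3]. Hence $A$ and $B$ each contain a nonempty relatively open set of nonsingular points of $W$. The complexification $W_{\mathbb C}$ is irreducible. In suitable local holomorphic coordinates on it, such a set contains an open piece of $\mathbb R^m\subset\mathbb C^m$, and is therefore not pluripolar.

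We now apply Sadullaev's theorem [15]. It states that if $A$ is a compact nonpluripolar subset of an irreducible complex algebraic variety and $B$ is any compact subset, then $\|f\|_B\le C_1^{\deg f}\|f\|_A$ for all polynomials $f$. Here the norms are maxima, and $C_1\ge1$ does not depend on $f$. We take one constant for both orders of $A$ and $B$.

Consider a QFA of dimension $d$ and error $\varepsilon<1$, and apply Lemma 4 with $T=A\cup B$. We have $|F_k|\le\varepsilon|D|$ on $A$ and $|F_k|\ge(1-\varepsilon)|D|$ on $B$. Consequently
$$(1-\varepsilon)\|D\|_B\le\|F_k\|_B\le C_1^{d^2}\|F_k\|_A\le\varepsilon C_1^{d^2}\|D\|_A\le\varepsilon C_1^{2d^2}\|D\|_B.$$
Moreover $\|D\|_B>0$, since otherwise $D$ would vanish on $A$ too. Thus $\varepsilon\ge\frac12C_1^{-2d^2}$. This also proves that Assumption 2 is necessary.

*The upper bound in* (6). Cover each hypothesis by finitely many compact convex subsets of $\mathscr S$, called cells. Take them so small that cells of different hypotheses are disjoint, and let $J$ be their total number.

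For two disjoint cells there is an affine function $t$ with $|t|\le\frac12$ on $\mathscr S$ that is positive on the first and negative on the second. Apply Lemma 3 with all $\ell_m=1+t$ and all $h_m=1-t$. For some $c_1>0$ and all large $n$, this gives a scheme of size $n+1$ that tests one cell against the other with error less than $e^{-c_1n^2}$.

Now take the cells as candidates in turn, and test each candidate against every cell of the other hypotheses. If it wins all its tests, stop and announce its hypothesis. At its first defeat pass to the next candidate, and if none remains announce anything. This procedure is a scheme of size at most $J^2(n+1)$. To build it, take the direct sum of the working spaces and redirect the terminal jumps of each test to the appropriate starting or terminal vector.

Every test ends with probability one. If $P\in\mathscr P_j$ lies in a given cell, an error requires one of the at most $2J$ tests involving that cell to go wrong. Lemma 1 gives
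$$\operatorname{err}\big(J^2(n+1)+M\big)\le2Je^{-c_1n^2}.$$
Since $\operatorname{err}$ is nonincreasing, the upper bound follows. ∎

Like the condition in [19], Assumption 2 involves only two hypotheses at a time. It holds if, in each pair, one hypothesis lies in an algebraic set that the other avoids. This covers tests of independence, conditional independence, symmetry and Hardy–Weinberg equilibrium against compact semialgebraic alternatives that avoid the model. It also covers the choice of the rank of a contingency table, when each hypothesis is a compact semialgebraic set of tables of one rank. It fails whenever two hypotheses contain nondegenerate segments of the same line.

**5. The size of the memory.** We begin with a familiar problem in which $d^*$ can be found to within a constant factor. For large $k$, the memory is too small to hold even one observation.

PROPOSITION 1. *Let $\mathscr X$ be a $k\times k$ table, $k\ge2$, and let $0<\tau\le k^{-2}$. For testing independence against $\max_{a,b}|P_{ab}-P_{a\cdot}P_{\cdot b}|\ge\tau$,*
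$$(k-1)/\sqrt2\le d^*\le3k+5.$$

PROOF. Take a source for each row $a$, and a middle vertex and a sink for each column $b$. Join source $a$ to sink $b$ through middle vertex $b$, with labels $P_{ab}$ and $1$. Join them also through one common middle vertex, with labels $P_{a\cdot}$ and $-P_{\cdot b}$. Assign these sinks to the alternative. Two more vertices provide a sink that computes a constant $t$ and is assigned to independence. There are $3k+3$ vertices. Apply Lemmas 1 and 2 and let $t\to0$.

For the lower bound suppose $2d^2<(k-1)^2$. Let $P_0$ be uniform, and let $\bar\rho$ be the Cesàro limit of $\Phi_{P_0}^n\rho_0$. By the mean ergodic theorem there is a Hermitian $Y$ with
$$\Phi_{P_0}\bar\rho=\bar\rho,\qquad \rho_0=\bar\rho+(I-\Phi_{P_0})Y.\tag{8}$$
The real tables $v$ with zero margins form a space of dimension $(k-1)^2$. For some such $v\ne0$, therefore, $\sum_xv(x)\Phi_x$ annihilates both $\bar\rho$ and $Y$. Scale it so that $\max|v|=\tau$. Then $P_0+v$ belongs to the alternative and also satisfies (8). It therefore has the same Cesàro limit, and the error is at least $\frac12$. ∎

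In general, finding $d^*$ is a problem of algebraic complexity. The *border determinantal complexity* $\operatorname{bdc}(Q)$ is the least $m$ such that $Q$ is a coefficientwise limit of $m\times m$ determinants with complex affine entries. We use two standard facts. An $m\times m$ determinant with affine entries is computed by a layered program with $O(m^3)$ vertices [12]. A polynomial computed by a program with $w$ vertices is such a determinant of order at most $w$ [18].

LEMMA 5. *There is an absolute constant $C$ with the following property. If $F=Q^\nu G\ne0$, where $\nu\ge1$ and $Q,G$ are coprime, then $\operatorname{bdc}(Q)\le C\operatorname{bdc}(F)^C$.*

PROOF. Put $m=\operatorname{bdc}(F)$ and $r=\deg Q\le m$. Make an invertible affine change to variables $(x,y)$, with $y$ scalar, and rescale the polynomials. We may then suppose that
$$Q=\sum_{k=0}^ra_k(x)y^{r-k},\qquad a_0=1,$$
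and that $G$ is monic in $y$. Their resultant is a nonzero polynomial in $x$. After a translation, $Q(0,\cdot)$ and $G(0,\cdot)$ have no common root.

For $1\le k\le r$, let $p_k(x)$ be the sum of the $k$th powers of the roots of $Q(x,\cdot)$. It is a polynomial of degree at most $k$. Integrating over small circles about the roots of $Q(0,\cdot)$, we have for $x$ near $0$
$$\nu\,p_k(x)=\frac1{2\pi i}\oint y^k\,\frac{\partial_yF(x,y)}{F(x,y)}\,dy.$$
On these circles, with $F_0(y)=F(0,y)$,
$$\frac1F=\sum_{l=0}^r\frac{(F_0-F)^l}{F_0^{l+1}}+O(|x|^{r+1}).$$
Expand the numerators and use $lF^{l-1}\partial_yF=\partial_y(F^l)$. Up to $O(|x|^{r+1})$, this writes $p_k(x)$ as a sum of fixed linear functionals applied to the polynomials $y\mapsto F(x,y)^l$, $1\le l\le r+1$.

These polynomials have degree at most $n=m(r+1)$. By interpolation, each functional is a combination of evaluations at $y=0,\dots,n$. We obtain a polynomial $\tilde p_k(x)$ of degree at most $n$, whose part of degree at most $r$ is $p_k$. By interpolation again, that part is a combination of $\tilde p_k(sx)$, $s=0,\dots,n$. Hence, identically in $x$,
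$$p_k(x)=\sum_{l=1}^{r+1}\sum_{s,t=0}^nc_{klst}\,F(sx,t)^l\tag{9}$$
for suitable constants.

Newton's identities state that $ka_k=-\sum_{l=1}^kp_la_{k-l}$. Consider the graph on $0,\dots,r$ and a sink. Give it an edge from $k-l$ to $k$ labeled $-p_l/k$, and an edge from $k$ to the sink labeled $y^{r-k}$. Between $0$ and the sink it computes $Q$. By (9) it expands into a graph of size polynomial in $m$, whose labels are affine or of the form $F(sx,t)$.

Replace $F$ by an approximating determinant of order $m$, and replace each edge of the second kind by a program for that determinant. This gives programs of size polynomial in $m$ whose outputs converge to $Q$. ∎

THEOREM 3. *Let $Q$ be an irreducible real polynomial that takes both signs on $\mathscr S$, and let $0<\tau<\max_{\mathscr S}|Q|$. For the hypotheses*
$$\mathscr P_1=\{P\in\mathscr S:Q(P)=0\},\qquad \mathscr P_2=\{P\in\mathscr S:|Q(P)|\ge\tau\},$$
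*we have*
$$d^*\le C\operatorname{bdc}(Q)^3\qquad\text{and}\qquad\operatorname{bdc}(Q)\le C\,(d^*)^C.$$
*The constant $C$ does not depend on $Q$, $\tau$ or the finite sample space.*

PROOF. Let $Q_n\to Q$, where each $Q_n$ is a determinant of order $m=\operatorname{bdc}(Q)$. A layered program with $O(m^3)$ vertices computes $Q_n$ at a sink assigned to $\mathscr P_2$, and a constant $t>0$ at a sink assigned to $\mathscr P_1$. By Lemma 2, the probability of ending at $q_2$ can be made uniformly close to $|Q_n|^2/(|Q_n|^2+t^2)$. Let $n\to\infty$ and then $t\to0$. Lemma 1 gives the first inequality.

Conversely, take QFA's of dimension $d=d^*$ whose errors tend to zero. Apply Lemma 4 to each with $T=\mathscr S$, and normalize so that $\max_{\mathscr S}|D|=1$. Then $|F_2|\le1$ on $\mathscr S$. Along a subsequence, $D$ and $F_2$ converge to polynomials $D_\infty\ne0$ and $F$, with $\operatorname{bdc}(F)\le d^2+1$.

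On $\mathscr P_1$ we have $F=0$, and on $\mathscr P_2$ we have $F=D_\infty$. Since $\mathscr P_2$ has an interior point in $\mathbb A$, $F$ is not the zero polynomial.

The set $\mathscr P_1$ disconnects the interior of $\mathscr S$, so it has codimension one [6, Section 4.5]. The common zeros of two coprime polynomials have codimension at least two. Hence $Q$ divides $F$, and Lemma 5 gives the second inequality. ∎

For example, singularity of a $k\times k$ contingency table can be tested in dimension polynomial in $k$, whatever the accuracy and the separation.

For a contrasting example, let $\mathscr X$ consist of the cells of a $k\times k$ table and one further point, and put
$$Q_k(P)=\operatorname{per}\Big(P_{ab}-\frac1{k^2+1}\Big)_{a,b\le k}.$$
This is the permanent in affine coordinates. It is irreducible and changes sign near the uniform law. Mulmuley and Sohoni [14] conjectured that the border determinantal complexity of the permanent has no polynomial bound.

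COROLLARY. *Choose any $\tau_k$ with $0<\tau_k<\max_{\mathscr S}|Q_k|$. The Mulmuley–Sohoni conjecture holds if and only if the dimension $d^*$ for testing $Q_k=0$ against $|Q_k|\ge\tau_k$ is not bounded by a polynomial in $k$.*

**6. The exponent for convex hypotheses.** Let $\mathscr P_1,\mathscr P_2\subset\mathscr S$ be disjoint, compact and convex. They need not be semialgebraic. Their *separation* $\Delta$ is the supremum of the $\delta\in(0,1)$ for which there are real affine functions $s,t$ with
$$\delta s<t<s\ \text{ on }\mathscr P_1,\qquad \delta s<-t<s\ \text{ on }\mathscr P_2.\tag{10}$$
A separating hyperplane shows that $\Delta>0$. With $\mathbf K$ the complete elliptic integral of the first kind, as a function of the modulus, put
$$\Lambda(\delta)=\pi\,\mathbf K(\delta)\big/\mathbf K\big(\sqrt{1-\delta^2}\big).$$

Let $Z_m(\delta)$ be the infimum of $\sup_{[\delta,1]}|f|\big/\inf_{[-1,-\delta]}|f|$ over rational functions $f$ of degree at most $m$. Zolotarev showed that it is attained by a function $\prod_{k=1}^m(z-\xi_k)/(z+\xi_k)$ with all $\xi_k>0$. Moreover
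$$e^{-2m\Lambda(\delta)}\le Z_m(\delta)\le4e^{-2m\Lambda(\delta)}.\tag{11}$$
See [2] and [3, Section 3].

THEOREM 4. *Consider two disjoint compact convex hypotheses on a finite sample space. If $\Delta=1$, then $\operatorname{err}(5)=0$. If $\Delta<1$, then*
$$\log\operatorname{err}(d)=-\Lambda(\Delta)\,d^2+O(d).$$

PROOF. Let $0<\delta<\Delta$ and take $s,t$ as in (10). Then $s>0$ on both hypotheses. The ratio $z=t/s$ lies in $[\delta,1]$ on $\mathscr P_1$ and in $[-1,-\delta]$ on $\mathscr P_2$. Apply Lemma 3 with $n=2m$ and
$$\ell_k=\ell_{n+1-k}=t+\xi_ks,\qquad h_k=h_{n+1-k}=t-(\xi_k+i\omega)s\qquad(1\le k\le m),$$
where $\omega>0$. This gives
$$R=\prod_{k=1}^m\Big|\frac{z+\xi_k}{z-\xi_k-i\omega}\Big|^{2(n+1)}.$$
As $\omega\to0$, both $1/R$ on $\mathscr P_1$ and $R$ on $\mathscr P_2$ are at most $Z_m(\delta)^{n+1}+o(1)$. By Lemma 1 and (11),
$$\operatorname{err}(n+3)\le4^{n+1}e^{-\Lambda(\delta)n(n+1)}.$$
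Let $\delta\uparrow\Delta$. This proves the upper bound. Since $\Lambda(1-)=\infty$, it also proves the assertion for $\Delta=1$, on taking $n=2$.

For the lower bound we find a least favorable line. Suppose $\Delta<1$. By compactness, (10) has no solution with $\delta=\Delta$. Regard $s,t$ as linear forms on $\mathbb R^{\mathscr X}$, and let $\mathscr C_j$ be the convex cone generated by $\mathscr P_j$. The separation theorem supplies $x_1,x_2\in\mathscr C_1$ and $y_1,y_2\in\mathscr C_2$, not all zero, such that
$$(t-\Delta s)(x_1)+(s-t)(x_2)+(-t-\Delta s)(y_1)+(s+t)(y_2)=0$$
for all $s,t$. That is, $x_2+y_2=\Delta(x_1+y_1)$ and $x_2-y_2=x_1-y_1$.

The affine function $v(z)=z(x_1+y_1)+x_1-y_1$ takes the values $2x_1,\,2x_2,\,-2y_2,\,-2y_1$ at $z=1,\,\Delta,\,-\Delta,\,-1$. It vanishes at no more than one point, which we discard. Dividing $v(z)$ by the sum of its coordinates gives a law $P(z)$. This law lies in $\mathscr P_1$ for $z\in[\Delta,1]$ and in $\mathscr P_2$ for $z\in[-1,-\Delta]$.

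Consider a QFA of dimension $d$ and error $\varepsilon<\frac12$, and apply Lemma 4 to the set of these laws. Apart from finitely many $z$, the ratio $u_{P(z)}(2)/u_{P(z)}(1)$ agrees with a rational function of degree at most $d^2$. It is at most $\varepsilon/(1-\varepsilon)$ on $[\Delta,1]$ and at least the reciprocal on $[-1,-\Delta]$. By (11),
$$\frac{\varepsilon}{1-\varepsilon}\ge Z_{d^2}(\Delta)^{1/2}\ge e^{-\Lambda(\Delta)d^2}.\qquad∎$$

For a coin, the hypotheses $2p-1\ge\Delta$ and $2p-1\le-\Delta$ have separation $\Delta$. As $\Delta\to0$, the coefficient of $d^2$ is asymptotic to $\pi^2/(2\log(4/\Delta))$. By [8], the logarithm of the classical error is only linear in the number of states, with a coefficient of order at most $\Delta$.

**7. Time-changing hypotheses.** We return to a general sample space. The bound of Theorem 1 holds from every initial state, so it applies to the tracking problem of [19, Section 5].

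PROPOSITION 2. *Let Assumption 1 hold. Let the observations be independent, with the law of $X_n$ in $\mathscr P_{j(n)}$, and suppose $j(\cdot)$ changes at most $\lambda n+o(n)$ times up to time $n$. For the $M$-dimensional QFA of Theorem 1, let $\varepsilon_n$ be the probability that a single reading at time $n$ would differ from $j(n)$. Then*
$$\limsup_{n\to\infty}\frac1n\sum_{t=1}^n\varepsilon_t\le\varepsilon+\frac{128M\sigma^2\lambda}{\varepsilon^2}.$$

PROOF. Apply (3) to each stretch of time on which $j(\cdot)$ is constant. The exponential terms sum to at most $128M\sigma^2/\varepsilon^2$ on each stretch. ∎

With $\varepsilon$ of order $\lambda^{1/3}$, one dimension for each hypothesis thus gives average error $O(\lambda^{1/3})$ as $\lambda\to0$.

Two questions remain open here. We have not found the coefficient of $d^2$ for nonconvex hypotheses or for more than two hypotheses. Nor have we determined how many observations the automata of Theorem 2 must use to reach a given error.
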